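\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Two Models at a Time: \\ A Short Proof of the Approximate MDL Prediction Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Minimum Description Length (MDL) learner predicts with a model that makes $\lambda\cdot L(\mathrm{model})+L(\mathrm{data}\mid\mathrm{model})$ small. Li, Mao, Teng and Yang (2026) proved that, for $\lambda\ge1$, minimizing this score within an additive slack $C$ gives cumulative expected squared prediction error at most $336\,\lambda\,2^{C/\lambda}w_\mu^{-1}$, where $w_\mu$ is the prior weight of the true environment. Their proof interpolates between two estimates, one of which needs a stopping argument and the Poland--Hutter theorem on exact MDL. We give a self-contained proof of about one page. Each false model is mixed with the true one, with a weight chosen so that it holds at least half of the posterior whenever it can be selected. Its squared error is then at most four times that of the mixture, which a telescoping sum controls. The argument treats all $\lambda\ge1$ at once, uses no earlier result on MDL, and lowers the constant from $336$ to $4$.
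\end{abstract}

\section{Introduction}

The Minimum Description Length (MDL) principle ranks models by the number of bits needed to write down first the model and then, with its help, the data \citep{rissanen1978,grunwald2007}. It yields a rule for sequential prediction: find the best-ranked model for the symbols seen so far, and let it forecast the next one. \citet{poland2005} showed that this rule has finite cumulative expected squared error on every countable class containing the true environment.

A learner can seldom find the best-ranked model exactly. The main theorem of \citet{li2026} says that it need not: any model within a fixed number of bits of the optimum will do. Their proof builds on the theorem for exact minimization, adding a stopping argument, a second estimate based on fractional powers of likelihood ratios, and an interpolation between the two. This suggests a question:
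\begin{center}
\emph{Is there one direct reason why MDL predicts well, whether it is exact or approximate?}
\end{center}

To state the result, let $\mathcal X$ be a finite alphabet and let $\mathcal M$ be a countable class of probability measures on $\mathcal X^\infty$ with prior weights $w_\nu$. The score of a model $\nu$ on a history $x$ is
\[
L_{\lambda,w}(\nu;x):=-\lambda\log_2 w_\nu-\log_2\nu(x).
\]
An additive-$C$ Approx-MDL predictor $\rho$ forecasts, at each history, with some model whose score is within $C$ of the minimum. The data come from $\mu\in\mathcal M$, and the quantity to be bounded is
\[
S_\infty(\mu,\rho):=\sum_{t\ge1}\mathbb E_\mu\!\left[\sum_{a\in\mathcal X}\bigl(\mu(a\mid X_{<t})-\rho(a\mid X_{<t})\bigr)^2\right].
\]

\subsection{Our contributions}

We give a short proof of the following form of Theorem~1.1 of \citet{li2026}. Section~\ref{sec:additive} explains the idea, and Appendix~\ref{app:main} contains the whole argument.

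\begin{theorem}[Error bound for additive Approx-MDL]\label{thm:main}
Let $\mathcal M$ be a countable class of probability measures on $\mathcal X^\infty$ with weights $w_\nu>0$ of sum at most $1$. Let $\mu\in\mathcal M$, $\lambda\ge1$ and $C\ge0$, and put
\[
r_\nu:=2^C(w_\nu/w_\mu)^\lambda .
\]
Then every additive-$C$ Approx-MDL predictor $\rho$ satisfies
\begin{equation}\label{eq:main}
S_\infty(\mu,\rho)\;\le\;4\sum_{\nu\ne\mu}\ln(1+r_\nu)\;\le\;4\lambda\,2^{C/\lambda}\bigl(w_\mu^{-1}-1\bigr).
\end{equation}
\end{theorem}

Under the same hypotheses, the original bound is $16K_{\rm PH}\lambda\,2^{C/\lambda}w_\mu^{-1}$, where $K_{\rm PH}=21$ is the constant of the Poland--Hutter theorem. Theorem~\ref{thm:main} therefore implies it for all values of the parameters. Table~\ref{tab:compare} compares the two proofs.

\begin{table}[htbp]
\centering
\caption{Ingredients of the two proofs. Both split the error according to the selected model.}
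\label{tab:compare}
\smallskip
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X@{}}
\toprule
 & \textbf{\citet{li2026}} & \textbf{This paper}\\
\midrule
Error of one step & Pinsker-type inequality for affinities of order $\alpha$ & Pinsker's inequality\\
Error of one model & A telescoping sum, and a second bound by optional stopping & A telescoping sum\\
Theorem imported & Poland--Hutter bound for exact MDL & None\\
Sum over models & Interpolation of the two bounds & $1+u^\lambda\le e^{\lambda u}$\\
Constant & $336$ & $4$\\
\bottomrule
\end{tabularx}
\end{table}

The shorter argument also gives away little. In the worst case, the sum of logarithms in \eqref{eq:main} has the right order for each finite prior separately.

\begin{proposition}[Near-sharpness for every finite prior]\label{prop:sharp}
Fix $\lambda\ge1$, $C\ge0$ and finitely many positive weights of sum at most $1$, one of them designated $w_\mu$. There are measures on $\{0,1\}^\infty$ carrying these weights, and an additive-$C$ Approx-MDL predictor $\rho$, such that
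\[
S_\infty(\mu,\rho)\ge\frac12\sum_{\nu\ne\mu}\ln(1+r_\nu).
\]
For $\lambda=1$, $C=0$ and $N$ weights equal to $1/N$, one can have $S_\infty(\mu,\rho)\ge2(w_\mu^{-1}-1)$.
\end{proposition}

In particular, the last constant in \eqref{eq:main} cannot be lowered below $2$. The proposition is proved in Appendix~\ref{app:sharp} and is not used in the proof of the theorem. \citet{li2026} also give counterexamples for $\lambda<1$ and for multiplicative approximation; these are separate results, which we do not revisit.

\paragraph{Related work.}
The closest work is that of \citet{li2026}. Besides the theorem itself, we take from it the opening move: split the error according to the selected model, and note that a model can be selected only when its likelihood ratio against $\mu$ reaches a threshold. The exact MDL bound $21w_\mu^{-1}$ that they invoke is Corollary~13 in the arXiv version of \citet{poland2005}. It is proved there through two auxiliary ``dynamic'' MDL predictors, and it also covers semimeasures. For classes of measures it follows from the case $\lambda=1$, $C=0$ of Theorem~\ref{thm:main}.

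A second line of work concerns Bayes mixtures. Our telescoping sum is the classical argument of \citet{solomonoff1978}, which we reproduce in full for a mixture of two measures. \citet{liteng2026} study predictors that are close to a Bayes mixture in relative entropy, a different notion of approximation from the one considered here.

A third line compares two distributions through an intermediate one. Averaging a candidate with the truth is a familiar device in the analysis of maximum likelihood \citep[see, e.g.,][]{vandegeer1993}. \citet{milovanov2020}, following \citet{vovk1987}, bounds the error of exact MDL with $\lambda>2$ one model at a time, using the measure whose forecasts are the plain average of the two models' forecasts. What we add is the choice of intermediate measure: a Bayes mixture whose prior odds are the reciprocal of the selection threshold. With this choice a model of small weight makes a correspondingly small contribution, and the contributions can be summed even at $\lambda=1$.

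\section{Preliminaries}\label{sec:prelim}

\paragraph{Measures and prediction error.}
For a finite measure $\nu$ on $\mathcal X^\infty$ and a finite string $x$, let $\nu(x)$ be the mass of the sequences that begin with $x$, so that $\nu(x)=\sum_a\nu(xa)$. If $\nu(x)>0$, the forecast of $\nu$ at $x$ is the vector $\nu_x$ with entries $\nu(a\mid x):=\nu(xa)/\nu(x)$. It is a probability vector whatever the total mass of $\nu$. Likewise $\rho_x$ denotes the forecast of a predictor $\rho$. From now on we consider only strings of positive $\mu$-probability, and all sums over strings are restricted to these. With $\|\cdot\|$ the Euclidean norm,
\[
S_\infty(\mu,\rho)=\sum_x\mu(x)\,\|\rho_x-\mu_x\|^2 .
\]

\paragraph{Relative entropy.}
For probability vectors $p,q$ on $\mathcal X$, let $D(p\,\|\,q):=\sum_{a:\,p_a>0}p_a\ln(p_a/q_a)$. We need one standard consequence of Pinsker's inequality \citep[stated, e.g., in][Lemma~6]{poland2005}. Its short proof is included in Appendix~\ref{app:main}.

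\begin{lemma}[Relative entropy controls squared error]\label{lem:pinsker}
If $p,q$ are probability vectors on $\mathcal X$ and $q_a>0$ whenever $p_a>0$, then $\|p-q\|^2\le D(p\,\|\,q)$.
\end{lemma}

\section{Reliable prediction: comparison with a two-model mixture}\label{sec:additive}

We use the selection rule of \citet{li2026} without change.

\begin{definition}[Additive Approx-MDL]\label{def:amdl}
A predictor $\rho$ is an \emph{additive-$C$ Approx-MDL predictor} if at each history $x$ it selects a model $\nu\in\mathcal M$ with
\[
L_{\lambda,w}(\nu;x)\le\min_{\eta\in\mathcal M}L_{\lambda,w}(\eta;x)+C
\]
and forecasts $\rho_x=\nu_x$.
\end{definition}

Only the comparison with $\eta=\mu$ is needed for Theorem~\ref{thm:main}. It says that $w_\nu^\lambda\nu(x)\ge2^{-C}w_\mu^\lambda\mu(x)$, that is,
\begin{equation}\label{eq:selected}
r_\nu\,\nu(x)\ge\mu(x)\qquad\text{whenever $\nu$ is selected at $x$.}
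\end{equation}
In particular the selected model has $\nu(x)>0$, so its forecast is defined.

\paragraph{Proof idea of Theorem~\ref{thm:main}.}
The Bayes mixture of the whole class predicts well, but this says little about the selected model. That model may have small posterior weight, and the errors of different models may cancel. Both obstacles disappear in the mixture $\mu+r_\nu\nu$ of just two models. Its forecast lies on the segment from $\mu_x$ to $\nu_x$, and \eqref{eq:selected} says exactly that the weight of $\nu_x$ is at least one half. So the squared error incurred by selecting $\nu$ is at most four times that of this mixture, whose total over all time is at most $\ln(1+r_\nu)$. It remains to add these logarithms. The mixtures serve only in the analysis, so it does no harm that they depend on the unknown $\mu$. The details are in Appendix~\ref{app:main}.

\section{Conclusion}

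Exact and additively approximate MDL predict well for the same reason: a false model can be selected only while it holds at least half of the posterior in a suitable mixture with the truth. Each false model $\nu$ therefore costs at most $4\ln(1+r_\nu)$, however often the selector leaves it and returns to it. The slack and the regularization enter only through the numbers $r_\nu$, and the hypothesis $\lambda\ge1$ is used only to add up the costs.

\appendix

\section{Full proof of the error bound}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:pinsker}]
Discard the letters with $q_a=0$ and put $d:=p-q$. Since $\sum_ad_a=0$, each $|d_a|$ is at most $\frac12\sum_b|d_b|$, so $(\sum_a|d_a|)^2\ge2\|d\|^2$. The function $f(s):=D(q+sd\,\|\,q)$ is continuous on $[0,1]$ and has $f(0)=f'(0)=0$. For $0\le s<1$, the numbers $q_a+sd_a$ are positive and sum to $1$, so Cauchy--Schwarz gives
\[
f''(s)=\sum_a\frac{d_a^2}{q_a+sd_a}\ge\Bigl(\sum_a|d_a|\Bigr)^2\ge2\|d\|^2 .
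\]
Integrating twice yields $D(p\,\|\,q)=f(1)\ge\|d\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\nu\ne\mu$ and let $\xi:=\mu+r_\nu\nu$.

\medskip\noindent\emph{Step 1: the error of the mixture.}
For $n\ge0$ put
\[
\Phi_n:=\sum_{x\in\mathcal X^n}\mu(x)\ln\frac{\xi(x)}{\mu(x)} .
\]
Then $\Phi_0=\ln(1+r_\nu)$, and $\Phi_n\ge0$ because $\xi\ge\mu$. Using $\mu(x)=\sum_a\mu(xa)$,
\[
\Phi_n-\Phi_{n+1}
=\sum_{xa\in\mathcal X^{n+1}}\mu(xa)\ln\frac{\mu(a\mid x)}{\xi(a\mid x)}
=\sum_{x\in\mathcal X^n}\mu(x)\,D(\mu_x\,\|\,\xi_x).
\]
Summing over $n$ and applying Lemma~\ref{lem:pinsker}, we get
\begin{equation}\label{eq:mixture}
\sum_x\mu(x)\,\|\xi_x-\mu_x\|^2\le\ln(1+r_\nu).
\end{equation}

\noindent\emph{Step 2: the error of the selected model.}
Let $H_\nu$ be the set of histories $x$ with $r_\nu\nu(x)\ge\mu(x)$. For $x\in H_\nu$ we have $\xi(x)\,\xi_x=\mu(x)\,\mu_x+r_\nu\nu(x)\,\nu_x$, and hence
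\[
\xi_x-\mu_x=\frac{r_\nu\nu(x)}{\mu(x)+r_\nu\nu(x)}\,(\nu_x-\mu_x).
\]
The fraction is at least $\frac12$, so \eqref{eq:mixture} gives
\begin{equation}\label{eq:onemodel}
\sum_{x\in H_\nu}\mu(x)\,\|\nu_x-\mu_x\|^2\le4\ln(1+r_\nu).
\end{equation}

\noindent\emph{Step 3: the sum over models.}
Selecting $\mu$ costs nothing, and by \eqref{eq:selected} a model $\nu\neq\mu$ is selected only at histories in $H_\nu$. Summing \eqref{eq:onemodel} over $\nu\ne\mu$ therefore proves the first inequality in \eqref{eq:main}. For $u\ge0$ and $\lambda\ge1$ we have $1+u^\lambda\le(1+u)^\lambda\le e^{\lambda u}$. Taking $u=r_\nu^{1/\lambda}=2^{C/\lambda}w_\nu/w_\mu$ proves the second:
\[
\sum_{\nu\ne\mu}\ln(1+r_\nu)
\le\lambda\,2^{C/\lambda}\sum_{\nu\ne\mu}\frac{w_\nu}{w_\mu}
\le\lambda\,2^{C/\lambda}\bigl(w_\mu^{-1}-1\bigr).\qedhere
\]
\end{proof}

\section{Full proof of near-sharpness}\label{app:sharp}

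The construction combines the halving scheme of \citet[Proposition~1.1]{li2026} with the deterministic models of \citet[Example~8]{poland2005}, and adds a random step for the models with $r_\nu<1$.

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
All models are product measures, which we specify one coordinate at a time. For $\nu\ne\mu$ let $R_\nu:=r_\nu\nu(x)/\mu(x)$, where $x$ is the current history; initially $R_\nu=r_\nu$. If $R_\nu$ is the largest of these ratios and $R_\nu\ge1$, then $\nu$ is a valid selection: it has the best score among the false models, and its score exceeds that of $\mu$ by at most $C$. Wherever no selection is prescribed below, select an exact minimizer.

A \emph{test} of $\nu$ is a coordinate at which all other models, including $\mu$, emit $0$ surely. In a \emph{soft} test, $\nu$ emits a fair bit; selecting $\nu$ costs $\frac12$, and $R_\nu$ is halved. In a \emph{final} test, $\nu$ emits $1$ surely; selecting $\nu$ costs $2$, and $R_\nu$ becomes $0$. Neither test changes the other ratios.

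First, as long as some ratio is at least $1$, select a model $\nu$ with the largest ratio. Give it a soft test if $R_\nu\ge2$ and a final test otherwise. Since $\mu$ emits only zeros in this phase, the schedule is fixed in advance. A model with $r_\nu\ge1$ receives $k=\lfloor\log_2r_\nu\rfloor$ soft tests and one final test. As $1+r_\nu\le2^{k+2}$, its cost is $\frac k2+2\ge\frac12\ln(1+r_\nu)$.

Next, take the models with $r_\nu<1$ in turn, using two coordinates for each. At the first, $\nu$ emits $0$ surely and all other models emit $0$ with probability $r_\nu$. With $\mu$-probability $r_\nu$ this raises $R_\nu$ to $1$, while the other ratios are unchanged and below $1$. The second coordinate is a final test of $\nu$, at which we select $\nu$ if $R_\nu=1$. The expected cost is $2r_\nu\ge\frac12\ln(1+r_\nu)$, and afterwards $R_\nu=0$ in either case.

At all remaining coordinates every model emits $0$. The final tests make the models distinct, and adding the costs proves the first claim. In the setting of the second claim every $r_\nu$ equals $1$, so each of the $N-1=w_\mu^{-1}-1$ false models costs $2$.
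\end{proof}

\end{document}
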